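# SYMMETRIC DUAL PROGRAMS: A RAY CRITERION FOR DUALITY AND SHARP EXPONENTS FOR POLYNOMIAL KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric dual programs of Dantzig, Eisenberg and Cottle for a convex-concave kernel on a product of possibly unbounded polyhedra, without any constraint qualification. For polynomial kernels with finite optimal value, we determine the exact worst-case exponents with which $\varepsilon$-optimal solutions of the two programs must grow. The underlying duality theorem holds for every continuously differentiable convex-concave kernel with no section that is bounded and nonconstant on a ray: the optimal values agree unless both programs are infeasible. For real-analytic kernels, this condition is also necessary if duality is to hold on all subpolyhedra. For polynomial kernels with a saddle point, we also find the best Hölder exponent for the distance to the optimal set.

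## I. Introduction

A duality theorem for a pair of programs usually amounts to the equation

$$\text{(M)}\qquad \sup_{y\in Y}\,\inf_{x\in X}K(x,y)=\inf_{x\in X}\,\sup_{y\in Y}K(x,y)$$

for some kernel $K$ and sets $X\subset R^n$, $Y\subset R^m$. In linear programming, (M) holds unless both programs are infeasible, and a finite value is attained on both sides. Cottle [7] obtained the same conclusions for symmetric quadratic programs.

Dantzig, Eisenberg and Cottle [8] attached a symmetric pair of programs to any smooth convex-concave kernel, and proposed it as a tool for finding general conditions for (M). Their theorem assumes strict convexity-concavity, a constraint qualification, and an optimal solution of one program. With $K=e^x-e^{-y}$ they showed that one program can be infeasible while the other has a finite value. Attainment can fail even for a cubic: if $K=y-xy^2$ and $x,y\ge0$, both sides of (M) are zero, but coming within $\varepsilon$ of that value requires $x\ge 1/(4\varepsilon)$.

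These examples raise two questions. What causes a duality gap? When there is none, how far can the programs be from having solutions?

For continuously differentiable convex-concave kernels on polyhedra, we show that a gap requires the behavior of $e^{-y}$: with one variable fixed, $K$ must be bounded and nonconstant along a ray in the other.

Our main result answers the second question for polynomials. Suppose $K$ is convex-concave on a product of polyhedra and has finite value. Let $\partial K/\partial y$ have degree at most $p$ in $x$, and let $\partial K/\partial x$ have degree at most $q$ in $y$, where $p,q\ge1$. Then there are integers $r,s\ge0$ with

$$r+s\le\min(n,m)\tag{1}$$

such that the two programs have $\varepsilon$-optimal solutions of sizes $O(\varepsilon^{-\alpha})$ and $O(\varepsilon^{-\beta})$, where

$$\alpha=(q-1)\sum_{i=0}^{r-1}(pq)^i,\qquad \beta=(p-1)\sum_{i=0}^{s-1}(pq)^i .\tag{2}$$

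For every choice of $p,q,r,s$ allowed by (1), a single kernel attains both exponents. When $p=q=1$ the exponents vanish, and the linear and quadratic duality theorems are recovered. The implied constants depend on the data, and we do not estimate them.

Early work linking nonlinear duality to (M) includes Stoer [18] and Mangasarian and Ponstein [13]. The standard noncompact minimax theorems exclude common directions of recession [15, §37] or yield a compact set of saddle points [14]. They do not give the value of the examples in Section IV when $r,s>0$. For ordinary convex programs, whose kernels are affine in $y$, duality without a constraint qualification was studied by Rockafellar [16] and Auslender [1]. Attainment for convex polynomial programs is proved in Belousov and Klatte [2]. Bertsekas and Tseng [3] apply set intersection theorems to such questions and to minimax problems, and we use the least-norm argument found there and in [1].

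The closest quantitative results concern systems of convex inequalities. Wang and Pang [20] and Sturm [19] related error bounds to the length of a chain of degeneracies. For convex polynomials of degree $\nu$ in $n$ variables, the exponent of Borwein, Li and Yao [5] was recently improved to the sharp value $\nu^{-n}$ [10]. Slot, Steurer and Wiedmer [17] bound minimizers of a convex polynomial under linear constraints. Convex polynomial programs belong to the case $q=1$ of (2), where $\beta=p^s-1$. For general kernels the two degrees compound. A cubic kernel can have exponent $(4^s-1)/3$, compared with $2^s-1$ for a program with convex quadratic constraints.

Section II states the programs. Section III proves the duality theorem by a two-sided version of the facial reduction of Borwein and Wolkowicz [6]. Section IV contains the sharp estimates, and the Appendix proves two error bounds used there.

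## II. The Programs and the Ray Condition

Throughout, $X\subset R^n$ and $Y\subset R^m$ are nonempty convex polyhedra, and:

(i) $K$ is continuously differentiable on an open set containing $X\times Y$;

(ii) $K(\cdot,y)$ is convex on $X$ for each $y\in Y$, and $K(x,\cdot)$ is concave on $Y$ for each $x\in X$.

As in [8], $K_1$ and $K_2$ denote the gradients in $x$ and in $y$. For $(x,y)\in X\times Y$ put

$$\xi(x,y)=K(x,y)+\sup_{y'\in Y}(y'-y)^TK_2(x,y),$$

$$\eta(x,y)=K(x,y)+\inf_{x'\in X}(x'-x)^TK_1(x,y).$$

The primal program $(P)$ minimizes $\xi$, and the dual program $(P^*)$ maximizes $\eta$. A pair is *feasible* for a program when its objective is finite. On the nonnegative orthants these are the programs of [8]:

| PRIMAL $(P)$ | DUAL $(P^*)$ |
|---|---|
| Minimize $K-y^TK_2$ | Maximize $K-x^TK_1$ |
| subject to $K_2\le0,\ x\ge0,\ y\ge0$ | subject to $K_1\ge0,\ x\ge0,\ y\ge0$ |

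Exchanging $X$ with $Y$ and replacing $K(x,y)$ by $-K(y,x)$ exchanges the programs. We use the mirror image of each statement without a separate proof.

Write

$$\varphi(x)=\sup_{y\in Y}K(x,y),\qquad \psi(y)=\inf_{x\in X}K(x,y).$$

The gradient inequality and the first-order condition for a maximum give

$$\varphi(x)\le\xi(x,y),\quad\text{with equality if } y \text{ maximizes } K(x,\cdot)\text{ on }Y.\tag{3}$$

A *section* is one of the convex functions $K(\cdot,y)$ on $X$ or $-K(x,\cdot)$ on $Y$. The *ray condition* is:

**(R)** A section that is bounded on a ray in its domain is constant on that ray.

Every polynomial satisfies (R).

We write $\operatorname{rec}Z$ for the recession cone of a closed convex set $Z$. Let $f$ be a section with domain $Z$, and let $d\in\operatorname{rec}Z$. We say that $f$ *recedes along* $d$ if it is nonincreasing on every ray in $Z$ with direction $d$. It is *level along* $d$ if it is constant on every such ray.

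Three classical results will be needed.

* A continuous convex-concave function $L$ on a product of nonempty closed convex sets has a saddle point if, for some $x_0,y_0$, we have $L(x,y_0)\to+\infty$ as $|x|\to\infty$ and $L(x_0,y)\to-\infty$ as $|y|\to\infty$ [9, Ch. VI, Prop. 2.2].
* The distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation [12].
* If finitely many convex functions on a convex set are nowhere all negative, some convex combination of them is nonnegative on that set [11].

## III. Duality

We say that the programs *have no gap* if either both are infeasible or $\inf\xi=\sup\eta$ in $[-\infty,+\infty]$. In particular, if only one program is feasible, it must be unbounded. This is condition (c) of [8].

**THEOREM 1 (Duality Theorem):** Assume (i), (ii) and (R). Then $(P)$ and $(P^*)$ have no gap. The extrema defining $\varphi(x)$ and $\psi(y)$ are attained whenever finite, and

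$$\inf\xi=\inf\varphi,\qquad \sup\eta=\sup\psi .$$

The proof uses four lemmas, all under these hypotheses.

**LEMMA 1:** Let $f$ be a section with domain $Z$.

(a) Suppose $z_k\in Z$, $|z_k|\to\infty$ and $z_k/|z_k|\to d$. Then $d\in\operatorname{rec}Z$, and for large $k$ we have $z_k-d\in Z$ and $|z_k-d|<|z_k|$. If also $\limsup f(z_k)/|z_k|\le0$, then $f$ recedes along $d$.

(b) Suppose $f$ is bounded above on one ray with direction $d$. Then $f$ recedes along $d$. It is either level along $d$ or tends to $-\infty$ on every ray with that direction. For any given $z\in Z$, the first alternative holds exactly when $d^T\nabla f(z)=0$.

Proof: (a) For each inequality $a^Tz\le b$ defining $Z$, either $a^Td=0$, or $a^Td<0$ and $a^Tz_k\to-\infty$. Also $d^Tz_k\to+\infty$. These facts give the first assertions. For the last, take $z\in Z$, $t\ge0$ and $\lambda_k=t/|z_k|$. Passing to the limit in

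$$f((1-\lambda_k)z+\lambda_kz_k)\le(1-\lambda_k)f(z)+\lambda_kf(z_k)$$

gives $f(z+td)\le f(z)$.

(b) By (a), $f$ recedes along $d$. If it does not tend to $-\infty$ on the ray from $z$, it is constant there by (R), so $d^T\nabla f(z)=0$. This equation in turn implies

$$f(z'+td)\ge f(z)+(z'-z)^T\nabla f(z)\qquad(z'\in Z,\ t\ge0).$$

Hence $f$ is bounded, and therefore constant, on every parallel ray. Q.E.D.

We now shrink a pair of sets $(A,B)$, starting from $(X,Y)$. An *$x$-step* chooses $d\in\operatorname{rec}A$ such that all the sections $K(\cdot,y)$, $y\in B$, recede along $d$, but not all are level. It replaces $B$ by

$$B'=\{y\in B: K(\cdot,y)\text{ is level along }d\}.$$

By Lemma 1(b), $B'$ is closed. It is convex because it consists of those $y\in B$ for which $\inf_{t\ge0}K(x+td,y)>-\infty$, and $K$ is concave in $y$. A *$y$-step* is the mirror image, and shrinks $A$. We take steps in any order, stopping when a set becomes empty or no step is possible.

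If $d_1,\dots,d_r$ are the directions of the $x$-steps taken so far, Lemma 1(b) shows inductively that, for any fixed $x\in X$,

$$B=\{y\in Y: d_i^TK_1(x,y)=0,\ i=1,\dots,r\}.\tag{4}$$

Each step removes a point, so the $d_i$ are linearly independent. The same holds for the directions of the $y$-steps. The process therefore stops.

In the next three lemmas, $(A,B)$ is a pair of nonempty sets reached by this process. They need not be polyhedra, but they keep the property of polyhedra that we need.

**LEMMA 2:** Suppose $e\in\operatorname{rec}B$ and $-K(x,\cdot)$ is level along $e$ for some $x\in X$. If $y\in B$ and $y-e\in Y$, then $y-e\in B$.

Proof: For $t\ge0$, the section $-K(x+td_i,\cdot)$ agrees with $-K(x,\cdot)$ on $B$. It is thus constant on one ray with direction $e$, and is level along $e$ by Lemma 1(b). Hence

$$K(x+td_i,y-e)=K(x+td_i,y)=K(x,y).$$

Differentiate at $t=0$ and use (4). Q.E.D.

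**LEMMA 3:** Let $d$ define an $x$-step from $(A,B)$ to $(A,B')$, and let $x\in X$. If $B'\neq\emptyset$ or $\sup_BK(x,\cdot)<\infty$, then

$$\lim_{t\to\infty}\ \sup_{y\in B}K(x+td,y)=\sup_{y\in B'}K(x,y),\tag{5}$$

where $\sup\emptyset=-\infty$.

Proof: The supremum on the left is nonincreasing in $t$ and is at least the right side. Suppose a real number $\lambda$ lies strictly between the two sides. The sets

$$S_k=\{y\in B:K(x+kd,y)\ge\lambda\}$$

are nonempty, closed and decreasing. Their intersection is empty by Lemma 1(b). Their points $y_k$ of least norm therefore tend to infinity, and along a subsequence $y_k/|y_k|\to e\in\operatorname{rec}B$. By Lemma 1(a), every section $-K(x+jd,\cdot)$, $j=0,1,\dots$, recedes along $e$.

We claim that all these sections are level along $e$. If $\sup_BK(x,\cdot)<\infty$, this follows from Lemma 1(b), since $K(x+jd,\cdot)\le K(x,\cdot)$ on $B$.

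Otherwise take $y'\in B'$. For all $j$ and all $t\ge0$,

$$K(x+jd,y'+te)\ge K(x+jd,y')=K(x,y').$$

Thus $y'+te\in B'$, and so $K(x+jd,y'+te)=K(x,y'+te)<\lambda$. Lemma 1(b) again gives the claim.

Lemmas 1(a) and 2 now show that, far out in the subsequence, $y_k-e$ is a point of $S_k$ shorter than $y_k$. This is a contradiction. Q.E.D.

**LEMMA 4:** If no step is possible from $(A,B)$, then $K$ has a saddle point on $A\times B$.

Proof: The kernel $L_k=K+(|x|^2-|y|^2)/k$ has a saddle point $(x_k,y_k)$ on $A\times B$, with value $v_k$. After passing to a subsequence and, if necessary, to the mirror image, we may assume $v_k\le0$. Then

$$K(x_k,y)\le v_k+|y|^2/k\le|y|^2\qquad(y\in B).$$

Suppose $x_k$ is unbounded. Along a subsequence, $|x_k|\to\infty$ and $x_k/|x_k|\to d\in\operatorname{rec}A$. Every section $K(\cdot,y)$, $y\in B$, recedes along $d$ by Lemma 1(a). All are level, since no step is possible. By Lemmas 1(a) and 2, eventually $x_k-d\in A$ and

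$$L_k(x_k-d,y_k)<L_k(x_k,y_k),$$

which is impossible.

So $x_k$ is bounded. For a fixed $y_0\in B$, the inequality $v_k\ge L_k(x_k,y_0)$ then bounds $v_k$ below. The mirror argument shows that $y_k$ is bounded. Any cluster point of $(x_k,y_k)$ is a saddle point of $K$ on $A\times B$. Q.E.D.

Proof of Theorem 1: Consider the values

$$v^+=\inf_A\sup_BK,\qquad v^-=\sup_B\inf_AK.$$

An $x$-step with $B'\ne\emptyset$ preserves $v^+$ by Lemma 3. It preserves $v^-$ because $\inf_AK(\cdot,y)=-\infty$ for $y\in B\setminus B'$. Likewise, $y$-steps that leave $A$ nonempty preserve both values.

If the process ends with both sets nonempty, Lemma 4 shows that $v^+=v^-$ is finite. If it ends because an $x$-step empties $B$, then $v^-=-\infty$, and Lemma 3 shows that $v^+=-\infty$ unless $v^+=+\infty$. The remaining case is the mirror image. Thus $\inf\varphi=\sup\psi$ unless $\varphi\equiv+\infty$ and $\psi\equiv-\infty$.

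If $\varphi(x)$ is finite, apply this argument to the polyhedra $\{x\}$ and $Y$. The process must end with both sets nonempty, and there are no $x$-steps. Lemma 4 therefore supplies a maximizer of $K(x,\cdot)$ on $Y$. The remaining assertions follow from (3) and symmetry. Q.E.D.

**COROLLARY 1:** Let $K$ satisfy (i), (ii) and be real-analytic near $X\times Y$. The programs have no gap on every pair of nonempty polyhedra $X'\subset X$, $Y'\subset Y$ if, and only if, (R) holds.

Proof: Condition (R) passes to subpolyhedra, so it is sufficient. Conversely, suppose $f(t)=K(x_0+td,y_0)$ is bounded and nonconstant for $t\ge0$. It is nonincreasing by convexity. If $f'$ vanished somewhere, $f$ would be eventually constant, and hence constant by analyticity. So $f'<0$ everywhere.

Take $X'$ to be this ray and $Y'=\{y_0\}$. Then $\inf\xi$ is finite, while $\eta\equiv-\infty$. A ray in $Y$ is treated symmetrically. Q.E.D.

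**COROLLARY 2:** Assume (i) and (ii). If the restriction of every section to every ray extends to an entire function of order less than $1/2$, the programs have no gap. This fails at order $1/2$.

Proof: An entire function of order less than $1/2$ that is bounded on a half-line is constant [4, Ch. 3], so (R) holds. On the other hand,

$$f(x)=\int_x^\infty(t-x)\left(\frac{\sin\sqrt t}{\sqrt t}\right)^6dt\qquad(x\ge0)$$

is convex and bounded, has $f'<0$, and extends to an entire function of order $1/2$. For $K(x,y)=f(x)$ on $R_+\times R_+$, the primal value is zero and the dual is infeasible. Q.E.D.

REMARK: In (R), "constant" cannot be weakened to "eventually constant." On $X=Y=[1,\infty)$, let

$$K(x,y)=\begin{cases}y/x-2/\sqrt x,&x\le y^2,\\ -1/y,&x\ge y^2.\end{cases}$$

This kernel satisfies (i) and (ii). Each $K(\cdot,y)$ is eventually constant, and each $K(x,\cdot)$ tends to $+\infty$. Yet $(P)$ is infeasible and $(P^*)$ has value zero.

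## IV. Polynomial Kernels

In this section $K$ is a polynomial satisfying (ii). Fix integers $p,q\ge1$ such that $K_2$ has degree at most $p$ in $x$ and $K_1$ has degree at most $q$ in $y$. Terms of $K$ involving only $x$ or only $y$ have no effect on $p$ and $q$. The letters $c$ and $C$ denote positive constants that may depend on the data and change from line to line, but never depend on $\varepsilon$.

**THEOREM 2 (Size of Nearly Optimal Solutions):** Suppose one of the programs has a finite optimal value $v$. Then both have value $v$, and there are integers $r,s\ge0$ satisfying (1) with the following property. For $\alpha,\beta$ as in (2) and every $0<\varepsilon\le1$, there are pairs $(x,y)$ and $(x',y')$ in $X\times Y$ such that

$$\xi(x,y)\le v+\varepsilon,\qquad |x|\le C\varepsilon^{-\alpha},\qquad |y|\le C,\tag{6}$$

$$\eta(x',y')\ge v-\varepsilon,\qquad |x'|\le C,\qquad |y'|\le C\varepsilon^{-\beta}.\tag{7}$$

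Proof: By the proof of Theorem 1, the reduction ends at a pair $(A,B)$ on which $K$ has a saddle point $(\bar x,\bar y)$ with value $v$. Let $d_1,\dots,d_r$ and $e_1,\dots,e_s$ be the directions of the $x$-steps and the $y$-steps. Let

$$Y=B_0\supset B_1\supset\dots\supset B_r=B$$

be the sets produced by the $x$-steps. By symmetry it suffices to prove $r+s\le m$ and (6).

*The number of steps.* For $y\in B_{i-1}$ and $x\in X$, the polynomial $t\mapsto K(x+td_i,y)$ is convex and nonincreasing on $t\ge0$. It is therefore affine. The gradient inequality shows that its slope at one point $x$ is at most its slope at any other, so the slope is independent of $x$. Hence

$$K(x+td_i,y)=K(x,y)+t\,g_i(y)\qquad(x\in X,\ y\in B_{i-1},\ t\ge0),\tag{8}$$

where $g_i(y)=d_i^TK_1(\bar x,y)$ has degree at most $q$.

Dividing (8) by $t$ and letting $t\to\infty$ shows that $g_i$ is concave on $B_{i-1}$. It is nonpositive there, with zero set $B_i$. By induction and Lemma 5 of the Appendix, each $B_i$ is a polyhedron of smaller dimension than $B_{i-1}$. Moreover, if $Q$ is the closed unit ball about $\bar y$,

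$$g_i(y)\le-c\operatorname{dist}(y,B_i)^q\qquad(y\in B_{i-1}\cap Q).\tag{9}$$

When $e_j$ is chosen, it is a recession direction of the current subset of $Y$. It remains one after each later $x$-step $d_i$. Indeed, take $x$ in the subset of $X$ current at that later step. Both $K(x,\cdot)$ and $K(x+d_i,\cdot)$ are constant along $e_j$, so by (8) the same is true of $g_i$ on $B_{i-1}$.

Thus $\operatorname{rec}B$ contains the $s$ independent vectors $e_j$, and $s\le\dim B\le m-r$.

*An estimate near $\bar y$.* Put $a_0=0$ and $a_{j+1}=pq\,a_j+q-1$, so that $a_r=\alpha$. We construct $x^r,x^{r-1},\dots,x^0\in X$ with

$$|x^i|\le C\varepsilon^{-a_{r-i}},\qquad K(x^i,y)\le v+(r-i)\varepsilon\quad(y\in B_i\cap Q).\tag{10}$$

Start with $x^r=\bar x$. Given $x^i$, let

$$G=\max_{y\in Q}|K_2(x^i,y)|\le C\varepsilon^{-pa_{r-i}}.$$

Take $y\in B_{i-1}\cap Q$ and put $\delta=\operatorname{dist}(y,B_i)$. Since $\bar y\in B_i$, the point of $B_i$ nearest to $y$ lies in $Q$. By (8), (9) and (10),

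$$K(x^i+td_i,y)\le v+(r-i)\varepsilon+G\delta-ct\delta^q.$$

Considering separately $G\delta\le\varepsilon$ and $G\delta>\varepsilon$ gives

$$G\delta\le\varepsilon+G^q\varepsilon^{1-q}\delta^q.\tag{11}$$

So $x^{i-1}=x^i+td_i$, with $t=G^q\varepsilon^{1-q}/c$, satisfies (10) for $i-1$.

By construction, $K(x^0,\cdot)=K(\bar x,\cdot)$ on $B$. In particular $K(x^0,\bar y)=v$. Concavity along segments issuing from $\bar y$ extends (10) to

$$K(x^0,y)\le v+C_1\varepsilon(1+|y|)\qquad(y\in Y).\tag{12}$$

This still allows $\varphi(x^0)=+\infty$. We correct $x^0$ by mixing in a fixed point.

*The correcting point.* Let

$$D_i=\Big\{x\in X:\sup_{y\in B_i}K(x,y)<\infty\Big\},\qquad D=D_0.$$

The set $D$ is nonempty and convex. If $x\in D_i$, Lemma 3 gives $x+td_i\in D_{i-1}$ for all large $t$. Hence $D_i$ lies in the affine hull of $D_{i-1}$. As $x^0\in D_r$, we conclude that $x^0\in\operatorname{aff}D$.

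Choose $\hat x$ in the relative interior of $D$. Let $M$ be the span of all directions along which $-K(\hat x,\cdot)$ recedes, and let $e$ be one such direction. For any $x\in D$, write $\hat x=\lambda x+(1-\lambda)\tilde x$ with $\tilde x\in D$ and $0<\lambda<1$. Then

$$K(\hat x,y)\le K(\hat x,y+te)\le\lambda K(x,y+te)+(1-\lambda)\varphi(\tilde x).$$

So $K(x,y+te)$ is bounded in $t\ge0$, and is therefore constant.

Consequently $e^TK_2(x,y)=0$ for $e\in M$, $y\in Y$ and $x\in D$. This is a polynomial identity in $x$, so it holds on $\operatorname{aff}D$. Thus

$$K(x,y)=K(x,\tilde y)\qquad(x\in\operatorname{aff}D;\ \ y,\tilde y\in Y;\ \ y-\tilde y\in M).\tag{13}$$

Let $Y^0$ be the set of those $y\in Y$ that have least norm in $Y\cap(y+M)$. We claim that

$$K(\hat x,y)\le C_2-c_2|y|\qquad(y\in Y^0)\tag{14}$$

for some $C_2,c_2>0$. Otherwise there are $y_k\in Y^0$ with $K(\hat x,y_k)>k-|y_k|/k$. These tend to infinity because $\varphi(\hat x)<\infty$. Along a subsequence $y_k/|y_k|\to e$. By Lemma 1(a), $e\in M$, and $y_k-e$ is eventually a shorter point of $Y\cap(y_k+M)$. This proves (14).

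*The global estimate.* Let $\theta=(C_1+1)\varepsilon/c_2$, with $\varepsilon$ small enough that $\theta\le1$, and put

$$x=(1-\theta)x^0+\theta\hat x.$$

Then $x\in X\cap\operatorname{aff}D$ and $|x|\le C\varepsilon^{-\alpha}$. Convexity, (12) and (14) give

$$K(x,y)\le v+C_3\varepsilon-\varepsilon|y|\qquad(y\in Y^0).\tag{15}$$

By (13), $\varphi(x)\le v+C_3\varepsilon$. By Theorem 1 and (13), $K(x,\cdot)$ has a maximizer $y\in Y^0$. Since $\varphi(x)\ge v$, inequality (15) forces $|y|\le C_3$. Finally, $\xi(x,y)=\varphi(x)$ by (3). Replacing $\varepsilon$ by a fixed small multiple of itself yields (6) for all $0<\varepsilon\le1$. Q.E.D.

Both exponents can be attained at once. The example adapts Khachiyan's chain of repeated squarings (see [17]) so that the powers alternate between the two variables.

**THEOREM 3 (Sharpness):** Let $p,q\ge1$ and $r,s\ge0$ be integers satisfying (1). There is a polynomial kernel, convex-concave on $R^n_+\times R^m_+$, with degree bounds $p,q$ and value zero, such that for $0<\varepsilon\le1$

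$$\xi(x,y)\le\varepsilon\ \Longrightarrow\ 1+|x|\ge c\,\varepsilon^{-\alpha},$$

$$\eta(x,y)\ge-\varepsilon\ \Longrightarrow\ 1+|y|\ge c\,\varepsilon^{-\beta}.$$

Proof: On $R^r_+\times R^r_+$ define

$$H(x,y)=H_{p,q,r}(x,y)=\sum_{i=1}^r\left(y_ix_{i+1}^p-x_iy_i^q\right),\qquad x_{r+1}=1.$$

This kernel is convex-concave, has the required degree bounds, and satisfies $H(x,0)=0$. If $x_i=\varepsilon^{1-q}x_{i+1}^{pq}$ for $i=r,\dots,1$, then (11) gives $H(x,y)\le r\varepsilon$ for all $y\ge0$. Its value is therefore zero.

If $\alpha=0$, no lower bound on $|x|$ is needed. Otherwise $q\ge2$ and $r\ge1$, and we prove that for $0<\varepsilon\le1/4$,

$$H(x,y)\le\varepsilon\ \text{ for all }y\ge0\text{ with }|y|\le1\quad\Longrightarrow\quad x_1\ge c\,\varepsilon^{-\alpha}.\tag{16}$$

Suppose $x_{i+1}\ge1$, as is true for $i=r$. Test the hypothesis with the vector whose only nonzero coordinate is $y_i=2\varepsilon/x_{i+1}^p$. This gives $2\varepsilon-x_iy_i^q\le\varepsilon$, or

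$$x_i\ge2^{-q}\varepsilon^{1-q}x_{i+1}^{pq}\ge1.$$

Downward induction proves (16).

Now take disjoint blocks of variables $x^{(1)},y^{(1)}\in R^r_+$ and $x^{(2)},y^{(2)}\in R^s_+$, and set

$$K=H_{p,q,r}(x^{(1)},y^{(1)})-H_{q,p,s}(y^{(2)},x^{(2)}).$$

Any remaining variables are unused. Each summand has value zero, so $\varphi$ is a sum of two nonnegative functions and $\psi$ is a sum of two nonpositive functions. The assertions follow from (3), (16) and their mirror images, after decreasing $c$ to cover $\varepsilon\ge1/4$. Q.E.D.

**COROLLARY 3:** Under the hypotheses of Theorem 2, $(P)$ has an optimal solution if $q=1$, and $(P^*)$ has one if $p=1$.

Proof: If $q=1$, the points $x$ in (6) are bounded. Since $\varphi$ is lower semicontinuous, a cluster point as $\varepsilon\to0$ minimizes it. Apply Theorem 1 and (3). Q.E.D.

This contains the attainment statements of [2] and [7]. The next corollary measures how well a polynomial kernel is approximated by strictly convex-concave kernels of the kind treated in [8].

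**COROLLARY 4:** Under the hypotheses of Theorem 2, let $v_\delta$ be the saddle value of $K+\delta|x|^2-\delta|y|^2$ on $X\times Y$. For $0<\delta\le1$,

$$-C\delta^{1/(1+2\beta)}\le v_\delta-v\le C\delta^{1/(1+2\alpha)}.$$

The exponent on the right cannot be improved in general when $\alpha>0$, nor that on the left when $\beta>0$.

Proof: For $x$ as in (6),

$$v_\delta\le\varphi(x)+\delta|x|^2\le v+\varepsilon+C\delta\varepsilon^{-2\alpha}.$$

Choose $\varepsilon=\delta^{1/(1+2\alpha)}$.

For sharpness take $K=H$, and let $x$ be the first component of the regularized saddle point. Then $\delta|x|^2\le v_\delta$, and the hypothesis of (16) holds with $\varepsilon=v_\delta+\delta$. For small $\delta$ it follows that $c\,\delta\varepsilon^{-2\alpha}\le\varepsilon$. Hence $v_\delta+\delta\ge c\,\delta^{1/(1+2\alpha)}$, and the term $\delta$ is negligible when $\alpha>0$. The left side is the mirror image. Q.E.D.

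When both programs do have solutions, one can ask how close a nearly optimal point must be to an optimal one. The following bound depends on neither the number of variables $y$ nor their degree.

**THEOREM 4:** Let the polynomial $K$ satisfy (ii), have degree at most $\nu\ge1$ in $x$, and have a saddle point on $X\times Y$ with value $v$. Put $X^*=\{x\in X:\varphi(x)=v\}$. For each bounded subset of $X$ there is $c>0$ such that, on that subset,

$$\varphi(x)-v\ge c\operatorname{dist}(x,X^*)^{2\nu^n}.$$

If $m\ge n$, no smaller exponent is valid for all such kernels.

Proof: Let $(\bar x,\bar y)$ be a saddle point. The polynomial $h_0=K(\cdot,\bar y)-v$ is convex and nonnegative on $X$. Its zero set $Z$ in $X$ is a polyhedron by Lemma 5.

Choose generators $w_1,\dots,w_N$ of the cone of feasible directions of $Y$ at $\bar y$, scaled so that $\bar y+w_j\in Y$. Put $h_j(x)=w_j^TK_2(x,\bar y)$. On $Z$,

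$$h_j(x)=\lim_{t\downarrow0}\frac{K(x,\bar y+tw_j)-v}{t},$$

so $h_j$ is convex there. Also $X^*=\{x\in Z:h_j(x)\le0,\ j=1,\dots,N\}$.

Let $x$ lie in the given bounded set. We may assume $0<\varepsilon=\varphi(x)-v\le1$. Then $h_0(x)\le\varepsilon$, and for $0<t\le1$ Taylor's formula gives

$$\varepsilon\ge K(x,\bar y+tw_j)-v\ge t\,h_j(x)-Ct^2.$$

Taking $t=\sqrt\varepsilon$ yields $h_j(x)\le C\sqrt\varepsilon$. If $Z=X$, Lemma 6 completes the estimate.

Otherwise $\dim Z\le n-1$. By Lemma 5, the point $z\in Z$ nearest to $x$ satisfies $|x-z|\le C\varepsilon^{1/\nu}$. Hence $h_j(z)\le C\varepsilon^{1/(2\nu)}$. Applying Lemma 6 on $Z$ gives $\operatorname{dist}(x,X^*)\le C\varepsilon^{1/(2\nu^n)}$.

For sharpness, take the orthants and

$$K=\sum_{i=1}^n\left[y_i(x_i^\nu-x_{i-1})-\tfrac12y_i^2\right],\qquad x_0=0.$$

The origin is a saddle point, $\varphi=\frac12\sum_i\max(0,x_i^\nu-x_{i-1})^2$, and $X^*=\{0\}$. At the point with coordinates $x_i=t^{\nu^{n-i}}$, we have $|x|\ge t$ and $\varphi(x)=\frac12t^{2\nu^n}$. Let $t\downarrow0$. Q.E.D.

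## APPENDIX

### Error Bounds for Polynomials Convex on a Polyhedron

For polynomials convex on the whole space, bounds of the following kind are in [10]. We need them when convexity is known only on a polyhedron $W$.

**LEMMA 5:** Let $h$ be a polynomial of degree at most $\nu\ge1$, convex and nonnegative on $W$, with nonempty zero set $Z$ in $W$. Then $Z$ is a polyhedron, and $\dim Z<\dim W$ unless $Z=W$. On each bounded subset of $W$,

$$h\ge c\operatorname{dist}(\cdot,Z)^\nu .$$

Proof: The set $Z$ is convex, and a polynomial vanishing on it vanishes on its affine hull. So $Z=W\cap\operatorname{aff}Z$, which gives the first assertions. Assume $Z\ne W$.

Choose $z_0$ in the relative interior of $Z$. Put $E=\operatorname{aff}Z-z_0$, and let $T$ be the cone of feasible directions of $W$ at $z_0$. Then $T$ is closed and contains $E$. For some $\rho>0$, the sets $W$ and $z_0+T$ coincide within distance $2\rho$ of $z_0$.

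Consider $z\in z_0+E$ with $|z-z_0|\le\rho$, and unit vectors $w\in T\cap E^\perp$. By compactness, $h(z+\rho w)\ge c_0>0$ for all such pairs. For $0<t\le\rho$, convexity gives

$$0\le h(z+\tau w)\le h(z+tw)\qquad(0\le\tau\le t).$$

Lagrange interpolation at $\tau=0,t/\nu,\dots,t$ therefore yields

$$c_0\le h(z+\rho w)\le C(\rho/t)^\nu\,h(z+tw).$$

Every point of $W\setminus Z$ within distance $\rho$ of $z_0$ has the form $z+tw$, where $t$ is its distance to $\operatorname{aff}Z$. Hence $h\ge c\operatorname{dist}(\cdot,\operatorname{aff}Z)^\nu$ on $W$ near $z_0$.

A bounded subset of $W$ can be contracted toward $z_0$ into this neighborhood by a fixed factor. The contraction does not increase $h$, and it multiplies distances to $\operatorname{aff}Z$ by that factor. Finally, [12] gives $\operatorname{dist}(\cdot,Z)\le C\operatorname{dist}(\cdot,\operatorname{aff}Z)$ on $W$. Q.E.D.

**LEMMA 6:** Let $h_1,\dots,h_N$ be polynomials of degree at most $\nu\ge1$, convex on a polyhedron $W$ of dimension at most $k$. Suppose $S=\{x\in W:h_j(x)\le0\text{ for all }j\}$ is nonempty, and put $\sigma=\max(0,h_1,\dots,h_N)$. On each bounded subset of $W$,

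$$\operatorname{dist}(x,S)\le C\,\sigma(x)^{1/\nu^k}.$$

Proof: We use induction on $\dim W+N$. The case $N=0$ is immediate.

Suppose some $x_0\in W$ has $h_j(x_0)\le-\gamma<0$ for all $j$. Moving $x$ the fraction $\sigma(x)/(\sigma(x)+\gamma)$ of the way to $x_0$ produces a point of $S$. So $\operatorname{dist}(x,S)\le C\sigma(x)$, which suffices on bounded sets.

Otherwise, by [11], some convex combination $h$ of the $h_j$ is nonnegative on $W$. There are two cases.

If $h\equiv0$ on $W$, any $h_j$ with positive weight is both convex and concave on $W$, and hence affine there. Replace $W$ by the polyhedron $W'=W\cap\{h_j\le0\}$ and drop $h_j$. By [12], $\operatorname{dist}(x,W')\le C\sigma(x)$.

If $h\not\equiv0$ on $W$, replace $W$ by the zero set $W'$ of $h$ in $W$. It contains $S$. By Lemma 5 it has smaller dimension, and $\operatorname{dist}(x,W')\le C\sigma(x)^{1/\nu}$.

In both cases the point $x'\in W'$ nearest to $x$ stays in a bounded set, and $\sigma(x')\le\sigma(x)+C|x-x'|$. The induction hypothesis, applied to $x'$ in $W'$, gives the result. Q.E.D.

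## REFERENCES

[1] Auslender, A., "Existence of Optimal Solutions and Duality Results under Weak Conditions," *Math. Programming*, Vol. 88, 2000, pp. 45–59.

[2] Belousov, E. G. and D. Klatte, "A Frank–Wolfe Type Theorem for Convex Polynomial Programs," *Comput. Optim. Appl.*, Vol. 22, 2002, pp. 37–48.

[3] Bertsekas, D. P. and P. Tseng, "Set Intersection Theorems and Existence of Optimal Solutions," *Math. Programming*, Vol. 110, 2007, pp. 287–314.

[4] Boas, R. P., *Entire Functions*, Academic Press, 1954.

[5] Borwein, J. M., G. Li and L. Yao, "Analysis of the Convergence Rate for the Cyclic Projection Algorithm Applied to Basic Semialgebraic Convex Sets," *SIAM J. Optim.*, Vol. 24, 2014, pp. 498–527.

[6] Borwein, J. M. and H. Wolkowicz, "Regularizing the Abstract Convex Program," *J. Math. Anal. Appl.*, Vol. 83, 1981, pp. 495–530.

[7] Cottle, R. W., "Symmetric Dual Quadratic Programs," *Quart. Appl. Math.*, Vol. 21, 1963, pp. 237–243.

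[8] Dantzig, G. B., E. Eisenberg and R. W. Cottle, "Symmetric Dual Nonlinear Programs," Research Report 30, Operations Research Center, University of California, Berkeley, 1962.

[9] Ekeland, I. and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.

[10] "Error Bound for Convex Inequality Systems via Error-Bound Residual Functions," arXiv:2612.36997, 2026.

[11] Fan, K., I. Glicksberg and A. J. Hoffman, "Systems of Inequalities Involving Convex Functions," *Proc. Amer. Math. Soc.*, Vol. 8, 1957, pp. 617–622.

[12] Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," *J. Res. Nat. Bur. Standards*, Vol. 49, 1952, pp. 263–265.

[13] Mangasarian, O. L. and J. Ponstein, "Minmax and Duality in Nonlinear Programming," *J. Math. Anal. Appl.*, Vol. 11, 1965, pp. 504–518.

[14] McLinden, L., "A Minimax Theorem," *Math. Oper. Res.*, Vol. 9, 1984, pp. 576–591.

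[15] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

[16] Rockafellar, R. T., "Ordinary Convex Programs without a Duality Gap," *J. Optim. Theory Appl.*, Vol. 7, 1971, pp. 143–148.

[17] Slot, L., D. Steurer and M. Wiedmer, "Hesse's Redemption: Efficient Convex Polynomial Programming," arXiv:2511.03440, 2025.

[18] Stoer, J., "Duality in Nonlinear Programming and the Minimax Theorem," *Numer. Math.*, Vol. 5, 1963, pp. 371–379.

[19] Sturm, J. F., "Error Bounds for Linear Matrix Inequalities," *SIAM J. Optim.*, Vol. 10, 2000, pp. 1228–1248.

[20] Wang, T. and J.-S. Pang, "Global Error Bounds for Convex Quadratic Inequality Systems," *Optimization*, Vol. 31, 1994, pp. 1–12.
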